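# Limits of Distributed Inverter Voltage Support on Grids With a Uniform R/X Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Pal and Jabr found the highest voltage that one inverter can hold during a sag under a current limit $\overline I$ and an active power limit $\overline P$. This paper asks how much can be gained by dividing the same totals among inverters tapped anywhere in the grid. We consider the steady state of a shunt-free network, radial or meshed, with one source of voltage $V_g$ and a uniform R/X ratio. Its Thévenin impedance is $r+jx$, with magnitude $z$. We first give a necessary and sufficient condition for there to be no gain. It holds in Stage S1 of the single-inverter optimum and in part of S2, and it fails throughout S3. We then determine the best distributed voltage within a factor of two for all parameters. When $\overline P=0$ and $r\overline I\ge V_g$, its ratio to the single-inverter optimum is $(r\overline I/V_g)^{(1-r/z)/2}$ up to a factor $2^{\pm1/4}$, and is therefore unbounded. Unbounded gains need many inverters and a large total phase lag. For $\overline P=0$, the sharp voltage ceilings are $(z/r)^nV_g$ with $n$ inverters, and $e^{\pi x/(2r)}V_g$ with all phases within $90^\circ$ of the source.

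## I. Introduction

Grid codes require inverters to stay connected during faults and to provide dynamic voltage support (DVS). Current rating and active power are both scarce during a sag, so it is important to know the highest voltage that they can produce at the point of common coupling (PCC).

For one inverter behind a Thévenin impedance, the answer is known. The current-limited case is treated in [2]. Guo, Pal and Jabr [1] added the active power and stability limits and showed that the global optimum has three stages, S1–S3. In S3, which arises in deep sags with little active power, the voltage reaches a ceiling and additional current rating is useless. Later work addresses model-free operation [3], unbalance [4], and the convexity of a converter's operating region together with equilibria of several converters [5]. Network-wide allocation of reactive support is studied in [6] through a linearized model.

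Shunt compensation along a line is a classical way to increase power transfer [7]. Ladders of lossy inductors and capacitors are also used to transform impedance and voltage, and their efficiency is studied in [8], [9]. Our construction is a ladder of this kind. To our knowledge, these works leave two issues unresolved:

- It is not known when the optimum of [1] remains optimal if the same resources may be placed elsewhere.
- When it does not, the size of the possible improvement is not known.

For shunt-free, single-source networks with a uniform R/X ratio, the contributions are as follows.

- Firstly, we characterize exactly when no placement beats the optimum of [1] (Theorem 1).
- Secondly, we construct placements that break the S3 ceiling and prove an upper bound that matches up to a universal constant (Theorem 2).
- Thirdly, for zero active power, we find the exact ceilings under a limit on the number of inverters or on the phase angles (Theorem 3).

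The main upper bounds test Kirchhoff's laws against nonlinear functions of the bus voltages. This device comes from the theory of $L^q$-dissipativity [10], [11]. Our exponent is the reciprocal of the largest $q$ allowed by the known condition $|1-2/q|\le\cos\psi$ of that theory, where $\psi$ is the impedance angle.

Section II states the problem, and Section III revisits the single-inverter optimum. Section IV gives the main results and Section V the construction. Examples and robustness are discussed in Sections VI and VII. The proofs are in the appendices.

## II. Problem Statement

### A. Grid Modeling

All quantities are steady-state positive-sequence phasors. We assume the following.

- **A1.** The grid is a finite connected network without loads or shunts. Bus $0$ is an ideal source with $V_0=V_g>0$. Bus $p\ne0$ is the PCC.
- **A2.** Line $kl$ has impedance $z_{kl}e^{j\psi}$, with $z_{kl}>0$ and a common angle $0<\psi<\pi/2$.
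- **A3.** Finitely many buses may be inserted along the lines, and an inverter may be connected at any bus $k\ne0$.

The injected currents and active powers are

$$I_k=e^{-j\psi}\sum_{l\sim k}\frac{V_k-V_l}{z_{kl}},\qquad P_k=\operatorname{Re}(V_kI_k^*).\tag{1}$$

The factor $3/2$ in [1] is absorbed into the unit of power. The Thévenin impedance at the PCC is $r+jx=ze^{j\psi}$. Thus $z$ is the effective resistance between $0$ and $p$ for line resistances $z_{kl}$.

### B. Distributed Voltage Support

Given $\overline I>0$ and $\overline P\ge0$, define

$$V^\sharp:=\sup|V_p|\quad\text{s.t.}\quad\sum_{k\ne0}|I_k|\le\overline I,\qquad\sum_{k\ne0}\max\{P_k,0\}\le\overline P.\tag{2}$$

The supremum is over all placements and injections in the given network. Let $V^\star$ be the optimum when only the PCC has an inverter.

Problem (2) has no lower power limit and no stability constraint, so our upper bounds remain valid when these are added. Our constructions have $P_k\ge0$ at every inverter. Angle limits are addressed in Theorem 3 and Proposition 1.

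Throughout, we write

$$c:=\frac rz,\qquad a:=\frac{1-c}2=\sin^2\frac\psi2,\qquad\lambda:=\frac{r\overline I}{V_g},$$

$$\Phi(E):=\frac z{2r}\left(E+\sqrt{E^2+4r\overline P}\right).$$

## III. Revisiting the Single-Inverter Optimum

The three stages of [1, Theorem 3] can be read from the angle of the PCC voltage. We restate that result in this form, including the case $\overline P=0$.

**Lemma 1** (cf. [1]). The optimal PCC phasor $V^\star e^{-j\theta^\star}$ is unique, with $V^\star>V_g$ and $0\le\theta^\star\le\psi$. There are three stages:

1. S1: $\theta^\star=0$ and $V^\star=V_g+z\overline I$.
2. S2: $0<\theta^\star<\psi$, and both limits bind.
3. S3: $\theta^\star=\psi$, the power limit binds, and $V^\star=\Phi(V_g)$.

Let $I^\star$ be the optimal current, and let $\varphi^\star$ be the angle by which it lags the PCC voltage. The voltage at a fraction $t\in[0,1]$ of the Thévenin impedance is

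$$U(t):=(1-t)V_g+tV^\star e^{-j\theta^\star}=:\rho(t)e^{-j\theta(t)}.\tag{3}$$

## IV. Optimal Distributed Voltage Support

Assumptions A1–A3 hold throughout this section.

### A. Optimality of a Single Inverter

**Theorem 1.** $V^\sharp=V^\star$ if and only if

$$\textbf{C:}\qquad h(t):=t\sin\varphi^\star\sin\big(\psi-\theta(t)\big)\le\sin(\psi-\theta^\star)\quad\text{for all }t\in[0,1].$$

If C fails and the grid is a single line, two inverters suffice to exceed $V^\star$.

**Corollary 1.**

1. C holds if $\theta^\star\le\psi/2$, and in particular in S1. It fails in S3.
2. If $\overline P=0$, then $V^\sharp=V^\star$ if and only if
$$\frac{r\overline I}{V_g}\le\frac{x}{\sqrt{x^2+4r^2}}.\tag{4}$$

These results can be interpreted as follows.

- Up to a common factor, $h(t)$ is the marginal value of reactive current at position $t$, and the right side of C is the shadow price of current rating. This first-order test certifies global optimality against every placement, although (2) is nonconvex.
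- The test depends only on the Thévenin equivalent and the two limits. The topology plays no role.
- For $\overline P=0$, S3 begins at $\lambda=x/\sqrt{x^2+r^2}$. By (4), dividing the rating pays strictly earlier.

### B. Size of the Improvement

**Theorem 2.** Let $E:=V_g\max\{1,\lambda\}^a$.

1. In S1 and S2, $V^\star\le V^\sharp\le\sqrt2\,V^\star$.
2. In S3,
$$\max\left\{V^\star,\ 2^{-1/4}\frac zrE\right\}\le V^\sharp\le\Phi\big(2^{1/4}E\big),\tag{5}$$
and the two bounds differ by a factor less than $2$.
3. If $\overline P=0$ and $r\overline I\ge V_g$, then
$$2^{-1/4}\left(\frac{r\overline I}{V_g}\right)^{\frac{1-r/z}2}\le\frac{V^\sharp}{V^\star}\le2^{1/4}\left(\frac{r\overline I}{V_g}\right)^{\frac{1-r/z}2}.\tag{6}$$

The ceiling $\Phi(V_g)$ of [1] does not depend on $\overline I$. In contrast, for every fixed $\overline P$, the distributed optimum has exact order $\overline I^{\,a}$ as $\overline I\to\infty$. Up to constants, the spare rating acts as if it raised the grid voltage from $V_g$ to $E$.

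### C. Limits on Inverter Number and Phase Angle

**Theorem 3.** Let $\overline P=0$ and remove the current limit.

1. With at most $n$ inverters, $|V_p|\le(z/r)^nV_g$. On a single line, this bound is the supremum.
2. With any number of inverters and $\operatorname{Re}V_k\ge0$ at every bus, the supremum of $|V_p|$ is $e^{\pi x/(2r)}V_g$.

The case $n=1$ is the S3 ceiling. Part 2 imposes the $90^\circ$ limit of [1] between the source and every bus. Even then, the ceiling is exponential in $x/r$, whereas that of one inverter is $V_g\sqrt{1+x^2/r^2}$.

## V. Implementation

We describe the placement on a single line. Lemma 2 in Appendix A transfers it to any network.

Divide the line into $n\ge2$ sections, numbered from the source, with an inverter at the far end of each. Choose angles $0\le\alpha_i<\beta_i$, with $\beta_i<\psi$ for $i<n$ and $\beta_n=\psi$. Along section $i$, let the voltage trace the segment

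$$V=S_i(1-j\tan\vartheta),\qquad\alpha_i\le\vartheta\le\beta_i.\tag{7}$$

The complex constants $S_i$ are fixed by $V_0=V_g$ and continuity. Define the section current magnitudes $J_i$ and impedance magnitudes $z_i$ by

$$J_{i+1}=J_i\frac{\sin(\psi-\beta_i)}{\sin(\psi-\alpha_{i+1})},\qquad z_i=\frac{|S_i|}{J_i}(\tan\beta_i-\tan\alpha_i),\tag{8}$$

where $J_1>0$ is chosen so that $\sum_iz_i=z$.

Given $0<\alpha<\beta$ with $\alpha+\beta=\psi$, the *symmetric ladder* has $\alpha_1=0$, $\alpha_i=\alpha$ for $i>1$, and $\beta_i=\beta$ for $i<n$.

**Proposition 1.** In every ladder, all inverters have zero active power, the total phase lag is $\sum_i(\beta_i-\alpha_i)$, and

$$|V_p|=V_g\prod_{i=1}^n\frac{\cos\alpha_i}{\cos\beta_i}.\tag{9}$$

In the symmetric ladder,

$$|V_p|=\frac{V_g}c\left(\frac{\cos\alpha}{\cos\beta}\right)^{n-1},\qquad\sum_{i=1}^n|I_i|\le\frac{2\sqrt a\,V_g}r\left(\frac{\tan\beta}{\tan\alpha}\right)^{n-1}.\tag{10}$$

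Moreover, each inverter of the symmetric ladder satisfies the angle condition of [1] locally. That is, its voltage is within $90^\circ$ of the Thévenin voltage that it sees when the other currents are held fixed.

Geometrically, the S3 solution for $\overline P=0$ is the segment $V_g(1-j\tan\vartheta)$, $0\le\vartheta\le\psi$. The symmetric ladder repeats scaled and rotated copies of its middle part, which form a polygonal logarithmic spiral.

## VI. Numerical Examples

### A. The Test Cases of [1]

Suppose that the test grid of [1], with $z=0.1$ pu and $r/x=2$, satisfies A1–A3. Case A lies in S1. Case B has $\theta^\star\approx12.1^\circ<\psi/2\approx13.3^\circ$. By Corollary 1, no placement improves either case. Case C lies in S3 and can be improved, but by less than $10\%$ according to (5).

### B. Deep Sag on a Weak Inductive Line

Take $V_g=0.08$, $r=0.16$, $x=0.32$, $\overline I=1.5$ and $\overline P=0$, all in pu. One inverter attains $V^\star=\sqrt5V_g\approx0.179$.

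Add a tap at one sixth of the line, measured from the source, and set

$$I_1=-0.6(1+j),\qquad I_p=-0.6.$$

Then $V_1=0.08(1-j)$ and $V_p=-0.24j$. Both injections are purely reactive, and their magnitudes sum to less than $1.45$. The PCC voltage is $34\%$ above $V^\star$. By (6), no placement reaches $0.289$ pu.

Suppose that each inverter holds its current in its own frame, whose angle changes at a rate proportional to its q-axis voltage. The Jacobian of the two q-axis voltages with respect to the frame angles is

$$V_g\begin{pmatrix}-0.6\sqrt2&0.1\sqrt2\\0.6&-0.6\end{pmatrix}.$$

Its diagonal is negative and its determinant is positive. In this first-order model, the operating point is therefore locally stable for all positive gains.

## VII. Robustness Analysis

The upper bound in (5) needs only a bound on the impedance angles.

**Proposition 2.** Replace A2 by the assumption that all line angles lie in $[0,\psi]$, where $0<\psi<\pi/2$. Let $z$ be the magnitude of the Thévenin impedance at the PCC, and put $r:=z\cos\psi$. Then $V^\sharp\le\Phi(2^{1/4}E)$ for all $\overline I$ and $\overline P$.

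## VIII. Conclusion

Under A1–A3, the optimum of [1] is optimal among all placements exactly when C holds. In S3 it can always be improved, and the best voltage grows as the current rating to the power $(1-r/z)/2$. When C fails, we determine $V^\sharp$ only within the stated constants. The placements are designed for a given sag, and the dynamic stability of long ladders is not established here.

## Appendix A: Preliminaries

### A. Proof of Lemma 1

For $V_p=\rho e^{-j\theta}$, the two limits read

$$\rho^2+V_g^2-2\rho V_g\cos\theta\le z^2\overline I^2,\qquad c\rho^2-\rho V_g\cos(\psi-\theta)\le z\overline P.$$

A maximizer exists by compactness. Both inequalities are strict for $\rho=V_g$ and small $\theta>0$, so $V^\star>V_g$.

At $\rho=V^\star$, no angle can make both inequalities strict. If $\theta^\star\notin[0,\psi]$ modulo $2\pi$, some angle in $[0,\psi]$ is strictly closer to both $0$ and $\psi$, which is a contradiction. An angle strictly between two optimal angles gives the same contradiction, so $\theta^\star$ is unique.

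Similarly, slightly decreasing $\theta^\star$ shows that the power limit binds if $\theta^\star>0$. Slightly increasing it shows that the current limit binds if $\theta^\star<\psi$. Solving the binding equation at $\theta^\star=0$ and at $\theta^\star=\psi$ gives the two formulas. ∎

### B. Reduction to a Line

**Lemma 2.** Every PCC voltage attainable on a single line of impedance $ze^{j\psi}$ is attainable in the given network with the same two sums in (2). This can be done with every bus voltage lying on the voltage profile of the line. Also, $V^\sharp\le V_g+z\overline I$.

*Proof.* Let $u$ be the harmonic potential for the resistances $z_{kl}$, with $u_0=0$ and $u_p=1$. Then $0\le u_k\le1$, and $z(u_k-u_l)/z_{kl}$ is a unit flow from $p$ to $0$. Summation by parts in (1) gives $V_p-V_g=ze^{j\psi}\sum_ku_kI_k$, which proves the last claim.

Let $W(t)$, $0\le t\le1$, be the piecewise affine voltage profile on the line, with inverters at $t_1<\dots<t_n=1$. The injection at $t_i$ is $e^{-j\psi}[W'(t_i-)-W'(t_i+)]/z$, where $W'(1+):=0$.

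Insert buses into the network until no $t_i$ lies strictly between the end potentials of a line. Set $V_k=W(u_k)$, and let $\sigma_k\ge0$ be the part of the unit flow that leaves bus $k$. By (1) and flow conservation, bus $k\ne0$ injects $\sigma_k$ times the injection at $t_i$ if $u_k=t_i$, and zero otherwise. The weights $\sigma_k$ at each level $t_i$ sum to one. Hence both sums in (2) are preserved. ∎

### C. A Weighted Power Balance

Let $F:[0,\infty)\to\mathbb C$ be continuous and piecewise $C^1$, with $F(0)=0$. Put $f(V):=F(|V|)V/|V|$ and $f(0):=0$. Write $e^{j\psi}F=A+jB$, and define

$$Q_\rho(\xi,\zeta):=A'\xi^2+\left(B'-\frac B\rho\right)\xi\zeta+\frac A\rho\zeta^2.$$

**Lemma 3.** Let $m\ge0$ be piecewise continuous. Suppose that $Q_\rho(\xi,\zeta)\ge m(\rho)^2\xi^2$ for all real $\xi,\zeta$ and all but finitely many $\rho>0$. Then every solution of (1) satisfies

$$\frac1z\left(\int_{V_g}^{|V_p|}m(\rho)\,d\rho\right)^2\le\sum_k\operatorname{Re}\big(f(V_k)I_k^*\big),\tag{11}$$

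where the sum includes bus $0$.

*Proof.* By (1), the right side equals

$$\sum_{\text{lines }kl}\frac1{z_{kl}}\operatorname{Re}\Big(e^{j\psi}\big(f(V_k)-f(V_l)\big)(V_k-V_l)^*\Big).$$

Fix a line with $\Delta:=V_k-V_l\ne0$. Along $V(\tau)=V_l+\tau\Delta$, write $\Delta=(\xi+j\zeta)V/|V|$ and $\rho=|V|$. Except at finitely many $\tau$,

$$\frac{d\rho}{d\tau}=\xi,\qquad\frac{df}{d\tau}=\left(F'\xi+\frac{jF\zeta}\rho\right)\frac V{|V|},\qquad\operatorname{Re}\left(e^{j\psi}\frac{df}{d\tau}\Delta^*\right)=Q_\rho(\xi,\zeta).\tag{12}$$

Put $M_k:=\int_{V_g}^{|V_k|}m$. Integrating over $\tau\in[0,1]$ and applying the Cauchy–Schwarz inequality shows that the line contributes at least $(M_k-M_l)^2/z_{kl}$. Dirichlet's principle [12] states that these terms sum to at least $(M_p-M_0)^2/z$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

In S1, $\theta(t)\equiv0$, so C holds. Lemmas 1 and 2 give $V^\sharp=V^\star$. From now on, assume $\theta^\star>0$.

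### A. Multipliers

Write $U(1)-V_g=De^{-j\chi}$ with $0<\chi<\pi$, and put $\gamma:=\chi-\theta^\star$. Then

$$I^\star=\frac Dze^{-j(\psi+\chi)},\qquad\varphi^\star=\psi+\gamma.$$

In the triangle with vertices $0$, $V_g$ and $U(1)$, the angle opposite the side of length $V_g$ is $\gamma$. It is acute because $V_g<V^\star$. The active power equals $\overline P\ge0$, so $\varphi^\star\le\pi/2$. Therefore

$$0<\gamma\le\frac\pi2-\psi,\qquad\gamma<\chi\le\frac\pi2,\qquad\chi<\frac\pi2\ \text{in S2}.\tag{13}$$

Define

$$L:=\sin\varphi^\star,\qquad\mu:=\sin(\psi-\theta^\star),\qquad\nu:=\frac{\sin\chi}{V^\star}.$$

Since $\chi=\varphi^\star-(\psi-\theta^\star)$, we have

$$Le^{-j(\psi-\theta^\star)}=\mu e^{-j\varphi^\star}+\nu V^\star.\tag{14}$$

In S3, $\mu=0$ while $h(t)>0$ for $0<t<1$. Hence C fails in S3.

### B. Sufficiency

Assume C. The stage is then S2, so $D=z\overline I$. A dot denotes $d/dt$. By (13), $\dot\rho=D\cos(\chi-\theta(t))>0$. We may therefore define

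$$F(\rho):=\begin{cases}0,&\rho\le V_g,\\ tLe^{-j(\psi-\theta(t))},&\rho=\rho(t),\ 0\le t\le1,\\ \mu e^{-j\varphi^\star}+\nu\rho,&\rho\ge V^\star.\end{cases}$$

This function is continuous by (14).

*Step 1: the right side of (11).* We claim that $F(\rho)$ is within distance $\mu$ of the real interval $[0,\nu\rho]$. This is clear in the first and third ranges.

In the middle range, $\operatorname{Re}F\ge0$ and $|\operatorname{Im}F|=h(t)\le\mu$. So the claim holds whenever $\operatorname{Re}F\le\nu\rho$.

Suppose instead that $\operatorname{Re}F>\nu\rho$ at $t$. The opposite strict inequality holds at $0$, so equality holds at some $t_0<t$. The function

$$N(t):=\big(F(\rho(t))-\nu\rho(t)\big)e^{-j\theta(t)}=tLe^{-j\psi}-\nu U(t)$$

is affine, with $|N(t_0)|=h(t_0)\le\mu$ and $|N(1)|=\mu$. Convexity gives $|N(t)|\le\mu$, which proves the claim.

Consequently, $\operatorname{Re}(f(V_k)I_k^*)\le\mu|I_k|+\nu\max\{P_k,0\}$. Bus $0$ contributes nothing because $F(V_g)=0$. At any feasible point, the right side of (11) is thus at most

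$$\mu\overline I+\nu\overline P=L\overline I\cos\chi.\tag{15}$$

The equality follows by multiplying (14) by $\overline Ie^{j\varphi^\star}$ and taking real parts.

*Step 2: the form $Q_\rho$ below $V^\star$.* For $\rho<V_g$, take $m=0$. In the middle range, $A+jB=tLe^{j\theta(t)}$. Let $(\xi_0,\zeta_0):=(\dot\rho,-\rho\dot\theta)$ be the components of $\dot U$ as in (12). Then

$$\frac{\partial Q_\rho}{\partial\zeta}(\xi_0,\zeta_0)=\dot B-\frac{B\dot\rho}\rho-2A\dot\theta=L\left[\sin\theta-\frac t\rho\frac d{dt}(\rho\sin\theta)\right]=0,$$

because $\rho\sin\theta=tD\sin\chi$. Since $A\ge0$, the point $\zeta_0$ minimizes $Q_\rho(\xi_0,\cdot)$.

Also $f(U(t))=tLe^{-j\psi}$, so (12) gives $Q_\rho(\xi_0,\zeta_0)=LD\cos\chi$. By homogeneity, we may take $m=\sqrt{LD\cos\chi}/\dot\rho$. Hence

$$\frac1z\left(\int_{V_g}^{V^\star}m\right)^2=L\overline I\cos\chi.\tag{16}$$

*Step 3: the form $Q_\rho$ above $V^\star$.* Here

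$$A'=c\nu,\qquad\frac A\rho=c\nu+\frac{\mu\cos\gamma}\rho,\qquad B'-\frac B\rho=\frac{\mu\sin\gamma}\rho.$$

By (13), we have $c\ge\sin\gamma$, $\nu\rho\ge\sin\chi\ge\sin\gamma$, and $\cos\gamma\ge\sin\psi\ge\mu$. Therefore

$$\frac{4A'A}\rho>\frac{4c(\nu\rho)\mu\cos\gamma}{\rho^2}\ge\left(B'-\frac B\rho\right)^2.$$

Thus $Q_\rho$ is positive definite, and we may take $m>0$ in this range.

If $|V_p|>V^\star$, the left side of (11) would exceed (16), contradicting (15). Hence $V^\sharp=V^\star$.

### C. Necessity

Suppose that $h(t)>\mu$. Then $0<t<1$, since $h(0)=0$ and $h(1)=L\mu$. By Lemma 2, it suffices to work on a line of impedance $Z=ze^{j\psi}$.

Inject $I_1=-j\varepsilon V_1$ at position $t$, so that $P_1=0$. With current $I_p$ at the PCC,

$$V_1=\frac{V_g+tZI_p}{1+j\varepsilon tZ},\qquad V_p=V_g+Z(tI_1+I_p).$$

Impose

$$\varepsilon|V_1|+|I_p|=|I^\star|,\qquad\operatorname{Re}(V_pI_p^*)=\overline P.\tag{17}$$

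At $(\varepsilon,I_p)=(0,I^\star)$, the gradients of the left sides with respect to $I_p$ are $\hat I:=I^\star/|I^\star|$ and $V_g+2rI^\star$. They are independent over $\mathbb R$, because $0<\psi+\chi<\pi$. The implicit function theorem gives a smooth solution $I_p(\varepsilon)$ of (17), which is feasible for small $\varepsilon>0$.

Let $\delta I$ and $\delta V$ be the derivatives of $I_p$ and $V_p$ at $\varepsilon=0$. Then $\delta V=Z(\delta I-jtU(t))$, and (17) gives

$$\operatorname{Re}(\hat I\,\delta I^*)=-\rho(t),\qquad\operatorname{Re}\big(U(1)\,\delta I^*\big)=-\operatorname{Re}(I^\star\delta V^*).$$

Equation (14) can be written as $Le^{-j\psi}=\mu\hat I+\nu U(1)$. Multiplying by $\delta I^*$, taking real parts and substituting yields

$$\operatorname{Re}\left[\left(\frac Lz+\nu I^\star\right)\delta V^*\right]=\rho(t)\big(h(t)-\mu\big)>0.$$

Finally, $D\sin\chi=V^\star\sin\theta^\star$ gives

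$$L+z\nu I^\star=\sin\varphi^\star+\sin\theta^\star e^{-j(\theta^\star+\varphi^\star)}=\sin(\theta^\star+\varphi^\star)e^{-j\theta^\star}.$$

This is a positive multiple of $U(1)$. So $|V_p|$ has a positive derivative at $\varepsilon=0$, which completes the proof of Theorem 1. ∎

### D. Proof of Corollary 1

Stages S1 and S3 were treated above. In S2, $\theta(t)$ is increasing, and the law of sines gives $t=(V_g/D)\sin\theta/\sin(\chi-\theta)$. Hence

$$\frac{d\ln h}{d\theta}=\cot\theta-\cot(\psi-\theta)+\cot(\chi-\theta),\qquad0<\theta\le\theta^\star.\tag{18}$$

If $\theta^\star\le\psi/2$, this is positive, so $h\le h(1)\le\mu$. This proves Part 1.

Now let $\overline P=0$. Stage S1 is impossible because it injects positive power. So $\varphi^\star=\pi/2$ and $\gamma=\pi/2-\psi$, and the law of sines gives

$$\sin\theta^\star=r|I^\star|/V_g.\tag{19}$$

In S3, $\lambda\ge\sin\psi$, and both C and (4) fail.

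In S2, $\sin\theta^\star=\lambda$ and $h(1)=\mu$. Put $T:=\tan\theta^\star$ and $\kappa:=x/r$. At $\theta^\star$, expression (18) equals

$$\frac{(1+\kappa T)(\kappa-2T)}{T(\kappa-T)}.$$

So C requires $T\le\kappa/2$, which is (4). Conversely, (18) is positive throughout if $\chi\le\psi$, and it is decreasing in $\theta$ if $\psi<\chi<\pi/2$. In either case, $T\le\kappa/2$ makes $h$ nondecreasing, and C follows. ∎

## Appendix C: Proofs of Theorem 2 and the Propositions

### A. Proof of Proposition 1

By (7) and (8), the current flowing toward the source in section $i$ is

$$-je^{-j\psi}J_i\frac{S_i}{|S_i|}=-J_i\big[\sin(\psi-\vartheta)+j\cos(\psi-\vartheta)\big]\frac V{|V|}.$$

Its active component is continuous at each junction by (8), and it vanishes at the PCC because $\beta_n=\psi$. So every injection is purely reactive. The identity $1-j\tan\vartheta=e^{-j\vartheta}/\cos\vartheta$ gives the phase lag and (9).

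In the symmetric ladder, $|S_{i+1}|/|S_i|=\cos\alpha/\cos\beta$ and $J_{i+1}/J_i=\sin\alpha/\sin\beta$. The impedances therefore telescope:

$$s_i:=z_1+\dots+z_i=\frac{|S_i|}{J_i}\tan\beta_i,\qquad z=s_n=\frac{V_g\tan\psi}{J_1}\left(\frac{\tan\beta}{\tan\alpha}\right)^{n-1}.$$

The injections are $I_i=-j|I_i|V_i/|V_i|$, with $|I_n|=J_n$ and, for $i<n$,

$$|I_i|=J_i\cos\alpha-J_{i+1}\cos\beta=\frac{J_i\sin(\beta-\alpha)}{\sin\beta}=(J_i-J_{i+1})\frac{\cos\frac{\beta-\alpha}2}{\cos\frac\psi2}.$$

Their magnitudes sum to at most $J_1/\cos(\psi/2)$, which gives (10).

Finally, $s_i|I_i|/|V_i|$ equals $\sin(\beta-\alpha)$ for $i<n$ and $\sin\psi$ for $i=n$. Both are less than one. So the Thévenin voltage $V_i-s_ie^{j\psi}I_i$ makes an acute angle with $V_i$. ∎

### B. Lower Bound in (5)

In S3, $V^\star\ge V_g/c$. This proves the bound if $\lambda\le1$.

Let $\lambda>1$ and $K:=\lambda/(2\sqrt a)$. Since $a<1/2$, we have $K^a\ge2^{-1/4}\lambda^a$. It suffices to show that $V^\sharp\ge K^aV_g/c$, and this is immediate if $K\le1$.

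If $K>1$, choose $\alpha+\beta=\psi$ with $(\tan\beta/\tan\alpha)^{n-1}=K$. By (10), the symmetric ladder is feasible, and $|V_p|=K^{a_n}V_g/c$ with

$$a_n=\frac{\ln(\cos\alpha/\cos\beta)}{\ln(\tan\beta/\tan\alpha)}.$$

As $n\to\infty$, both angles tend to $\psi/2$, so

$$a_n\to\frac{\tan(\psi/2)}{\tan(\psi/2)+\cot(\psi/2)}=a.$$

Lemma 2 transfers these ladders to the given network. ∎

### C. Upper Bound in (5)

This argument applies in every stage. Put

$$\Lambda:=\max\{1,\lambda\},\qquad\eta:=\left(\frac{\Lambda+ca}{a(1-a)}\right)^a>1,\qquad b:=\eta^{1-1/a}<1,$$

$$\omega:=\eta^{-c/a},\qquad v_0:=(1-a)\eta.$$

We first show that every feasible $V:=|V_p|$ satisfies $V\le\Phi(v_0V_g)$. Let $v:=cV/V_g$. We may assume that $v>v_0$. Then $V>\eta V_g$, because $1-a>c$.

*Step 1: the weight.* For $0\le t\le1$, let

$$X=(1-t)bV_g+tV,\qquad Y=(1-t)\eta V_g+tV,$$

$$\rho=X^aY^{1-a},\qquad w=(X/Y)^c.$$

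Both $X$ and $Y$ increase, so $\rho$ increases from $V_g$ to $V$. This defines $w(\rho)\in(0,1]$, with $w(V_g)=\omega$ and $w(V)=1$. Extend $w$ by constants on both sides, and take $F(\rho)=\rho w(\rho)$.

With $y:=\rho w'/w$,

$$Q_\rho=w\big[c(1+y)\xi^2+y\sin\psi\,\xi\zeta+c\zeta^2\big].$$

Minimize over $\zeta$, using $c=1-2a$ and $\sin^2\psi=4a(1-a)$. This gives $Q_\rho\ge m^2\xi^2$ with

$$m^2=cw\left(1+y-\frac{y^2\tan^2\psi}4\right)=cw\left(1+\frac{(1-a)y}c\right)\left(1-\frac{ay}c\right).\tag{20}$$

Outside $[V_g,V]$, this equals $cw>0$. Inside, $X=\rho w^{(1-a)/c}$ and $Y=\rho w^{-a/c}$, so

$$m^2=c\,\frac{dX}{d\rho}\frac{dY}{d\rho}>0,\qquad\left(\int_{V_g}^Vm\right)^2=c(V-bV_g)(V-\eta V_g).$$

*Step 2: the voltage bound.* The right side of (11) is $\sum_kw(|V_k|)P_k$. Since $|I_0|\le\overline I$, it is at most $\overline P+\omega V_g\overline I$. Lemma 3 therefore gives

$$(v-cb)(v-c\eta)\le\frac{r\overline P}{V_g^2}+\omega\Lambda.$$

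By the choice of $\eta$,

$$(v_0-cb)(v_0-c\eta)=\eta^{2-1/a}\big(a(1-a)\eta^{1/a}-ca\big)=\omega\Lambda.$$

Subtracting yields $(v-v_0)(v+v_0-c\eta-cb)\le r\overline P/V_g^2$. Moreover,

$$v_0-c\eta-cb=a\eta\left(1-\frac{c(1-a)}{\Lambda+ca}\right)>0.$$

Hence $v(v-v_0)\le r\overline P/V_g^2$, which gives $V\le\Phi(v_0V_g)$.

*Step 3: the constant.* Since $\Lambda\ge1$,

$$v_0/\Lambda^a\le(1-a)^{1-a}a^{-a}(1+ca)^a.$$

Using $\ln(1-a)\le-a-a^2/2$ and $\ln(1+ca)\le a-2a^2$, we obtain

$$\ln(v_0/\Lambda^a)\le G(a):=-a\ln a-a+\tfrac32a^2-\tfrac32a^3.$$

The function $G$ is concave, since $G''=3-9a-1/a<0$. Also $G(0.21)<0.17$ and $|G'(0.21)|<0.008$. On $(0,1/2)$, the tangent line at $0.21$ gives $G<0.1724<(\ln2)/4$. Thus $v_0V_g\le2^{1/4}E$. ∎

### D. Remaining Claims of Theorem 2

In S1, $V^\sharp=V^\star$. In S2, (13) gives $(V^\star)^2\ge V_g^2+z^2\overline I^2\ge(V_g+z\overline I)^2/2$. Part 1 now follows from Lemma 2.

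In S3, let $\ell$ be the lower bound in (5). Then $2^{1/4}E/c\le\sqrt2\,\ell$ and $\sqrt{r\overline P}/c\le V^\star\le\ell$. Hence

$$\Phi(2^{1/4}E)\le\frac{\sqrt2+\sqrt6}2\,\ell<2\ell.$$

If $\overline P=0$ and $\lambda\ge1$, then (19) rules out S2, so the stage is S3. Here $\Phi(E)=E/c$, and (6) follows from (5). ∎

### E. Proof of Proposition 2

Use the weight of Subsection C. On a line with angle $\psi_{kl}$, the computation in (12) and (20) applies with $\psi_{kl}$ in place of $\psi$. Since $\tan\psi_{kl}\le\tan\psi$, the resulting form is at least $(\cos\psi_{kl}/c)m^2\xi^2$. The line therefore contributes at least $(M_k-M_l)^2/R_{kl}$, where

$$R_{kl}:=\frac{cz_{kl}}{\cos\psi_{kl}}\le z_{kl}\cos(\psi-\psi_{kl}).$$

Let $i_{kl}$ be the complex line currents produced by a unit injection at the PCC. The Thévenin impedance is $\sum z_{kl}e^{j\psi_{kl}}|i_{kl}|^2$. Multiplying it by $e^{-j\psi}$ and taking real parts gives $\sum R_{kl}|i_{kl}|^2\le z$.

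Also $M_p-M_0=\sum i_{kl}(M_k-M_l)$. The Cauchy–Schwarz inequality now gives (11) for this weight. The rest of Subsection C is unchanged. ∎

## Appendix D: Proof of Theorem 3

*Part 1.* Eliminate all buses other than the source and the inverter buses. By Kron reduction [13], the result is a connected network with admittances $g_{kl}e^{-j\psi}$, $g_{kl}\ge0$. Every eliminated voltage is a convex combination of the retained ones.

Suppose that $|V_p|>V_g/c^n$. Then some retained magnitude also exceeds $V_g/c^n$. List $V_g$ and the at most $n$ larger retained magnitudes in increasing order. Some consecutive ratio exceeds $1/c$. So there is a nonempty set $\mathcal S$ of inverter buses such that $c|V_k|>|V_l|$ for all $k\in\mathcal S$ and all retained $l\notin\mathcal S$.

Lines inside $\mathcal S$ have nonnegative losses. By connectivity,

$$\sum_{k\in\mathcal S}P_k\ge\sum_{k\in\mathcal S,\ l\notin\mathcal S}g_{kl}|V_k|\big(c|V_k|-|V_l|\big)>0,$$

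which contradicts $\overline P=0$. Sharpness follows from S3 for $n=1$, and from (10) with $\alpha\to0$ for $n\ge2$.

*Part 2.* Write $V_k=|V_k|e^{-j\theta_k}$ with $|\theta_k|\le\pi/2$, and let $\kappa=x/r$. Suppose that a bus $k\ne0$ maximizes $|V_k|e^{-\kappa\theta_k}$ over all buses. Then $V_k\ne0$.

For a neighbor $l$, put $\delta=\theta_l-\theta_k\in[-\pi,\pi]$, so that $|V_l|\le|V_k|e^{\kappa\delta}$. The active power sent from $k$ into line $kl$ is

$$\frac{|V_k|}{z_{kl}}\big(c|V_k|-|V_l|\cos(\psi+\delta)\big).$$

The function $e^{\kappa\delta}\cos(\psi+\delta)$ has derivative $-e^{\kappa\delta}\sin\delta/c$. Its maximum on $[-\pi,\pi]$ is therefore $c$, attained only at $\delta=0$. So the power sent is nonnegative, and it is zero only if $V_l=V_k$.

Since $P_k\le0$, every neighbor of $k$ has voltage $V_k$. By connectivity, the maximum is also attained at bus $0$. Hence $|V_p|\le V_ge^{\kappa\theta_p}\le V_ge^{\kappa\pi/2}$.

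For sharpness, let $\varepsilon=\pi/(2n)$ with $n$ large. Take $(\alpha_i,\beta_i)=(\psi-2\varepsilon,\psi-\varepsilon)$ for $i<n$, and $(\alpha_n,\beta_n)=(\psi-\varepsilon,\psi)$. The phase lag increases from $0$ to $\pi/2$ along this ladder. By (9),

$$\ln\frac{|V_p|}{V_g}=n\big(\kappa\varepsilon+O(\varepsilon^2)\big)\to\frac{\kappa\pi}2.$$

Lemma 2 transfers these ladders to the given network and preserves $\operatorname{Re}V_k\ge0$. ∎
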